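# On InstaHide, Low-Degree Moments, and Fine-Grained Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** InstaHide encodes a private dataset of $n$ vectors in $\mathbb R^d$ by releasing sums of $k$ randomly chosen vectors with the signs of their entries scrambled. Chen, Li, Song and Zhuo asked whether the scheme is secure in any provable sense, and in particular whether the number of synthetic vectors needed to break it can be a power of $n$ that grows with $k$. We show that it can, with no hardness assumption, and we determine the rate of growth.

Suppose the synthetic vectors are stored in finite precision. If each private vector is perturbed once by Gaussian noise of level $\sigma$, and $(d/\sigma)^{Ct}\le k\le n^{1/10}$, then releasing $n^t$ synthetic vectors is differentially private on all bounded datasets. For Gaussian data no perturbation is needed, and for $k$ in the corresponding range the sample complexity of recovering a private vector is $n^{\Theta(\log k/\log(d/\log n))}$. The upper bound is attained by an efficient algorithm. For membership inference in polynomial dimension we find the sample complexity up to a constant factor. It shows that the sign flips double the leading term of the exponent.

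## 1 Introduction

InstaHide [HSLA20] is a lightweight method for training models on data that its owners do not wish to reveal. Given $n$ private images with $d$ pixels each, it produces a synthetic image in two steps.

1. Average $k$ randomly chosen private images, possibly together with some public ones. This step on its own is MixUp [ZCDL18].
2. Give each pixel of the result a fresh random sign.

The learner, and therefore the attacker, receives $m$ synthetic images. Chen, Li, Song and Zhuo [CLSZ21] asked whether any rigorous security claim can be made for this scheme, allowing assumptions on the data and on computational hardness. They proposed a concrete target, a form of *fine-grained security*: perhaps no efficient algorithm can approximately recover a private image from $m=n^{ck}$ synthetic ones.

**Known Attacks and What They Leave Open.** The evidence since then has been negative. For Gaussian images with $d\ge\mathrm{poly}(k)\log n$, the algorithm of [CLSZ21] recovers some private images from $n^{k-2/(k+1)}$ samples. In the same setting, $O(n\log n)$ samples determine all images when $k=2$ [HST+20]. For general $k$, nearly linearly many samples reveal which images were mixed, along with their heavy pixels [CSTZ22]. Carlini et al. [CDG+21] broke the InstaHide challenge on natural images.

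These algorithms begin by testing whether two synthetic images have a private image in common, which requires $d$ to be large compared with $k$. Outside that regime one might still expect other attacks to succeed. The encoder adds no fresh noise, and when $m\gg n$ it reuses every private image many times.

**Our Results.** We show that the scheme becomes secure once $k$ is large compared with the dimension. Throughout, $C$ and $c$ denote large and small absolute constants.

**Theorem 1.1** (Informal, see Theorem 4.1). *Let $d\ge\log n$, $0<\sigma\le1$ and $t\ge1$. Take any $n$ private images in $[-1,1]^d$, add $\mathcal N(0,\sigma^2)$ noise to each pixel once, and run InstaHide with at most $\log n$ bits per output pixel. If $(d/\sigma)^{Ct}\le k\le n^{1/10}$, then releasing $n^t$ synthetic images is $(n^{-1/3},2n^{-t})$-differentially private.*

In the Gaussian model of [CLSZ21] the data supplies the noise, so the scheme needs no modification beyond rounding. In that model the exponent is tight.

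**Theorem 1.2** (Informal, see Corollary 4.3 and Theorem 6.1). *Let the private images be standard Gaussian, with a constant number of bits per output pixel. Suppose $R=d/\log n$ is large and $R^C\le k\le n^{1/10}$.*

- *From $n^{c\log k/\log R}$ synthetic images, no algorithm can approximately recover even one private image.*
- *When no public images are mixed in, $m=n^{C\log k/\log R}$ synthetic images suffice to recover one in time $\mathrm{poly}(m)$.*

Our last result measures what Step 2 contributes.

**Theorem 1.3** (Informal, see Theorem 5.1). *Let the private images be standard Gaussian, with $d=n^{\alpha}$ for a constant $\alpha$ with $1/\alpha\notin\mathbb Z$, and let $d\le k\le n^{1/10}$. Put $\ell=\lceil1/\alpha\rceil$. At constant precision, the number of synthetic images needed to decide whether a given image is in the dataset is*
$$\Theta\!\left(n^2k^{\ell-2}/d^{\ell}\right)\ \text{ for MixUp},\qquad \Theta\!\left(n^2k^{2\ell-2}/d^{\ell}\right)\ \text{ for InstaHide}.$$

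**Some Interpretations.** When $d$ is a large constant multiple of $\log n$, Theorem 1.2 applies with constant $k$ and gives $n^{\Theta(\log k)}$. So the fine-grained security envisaged in [CLSZ21] exists, with $\log k$ in place of $k$ in the exponent. When $d=\mathrm{polylog}(n)$ and $k=n^{1/10}$, the security is superpolynomial. Since the matching attack is efficient, no hardness assumption can improve the exponent by more than a constant factor. Meanwhile, low-order statistics of the data can still be learned from $\mathrm{poly}(k)$ synthetic images (Appendix A).

These results are asymptotic, and our constants are large. They do not apply to the parameters at which InstaHide was proposed, where $k\le8$ and $d$ is in the thousands, and where the known attacks stand. As in [CLSZ21], we give the private images equal mixing weights.

### 1.1 Connections to the Method of Moments

The central limit theorem suggests that a sum of $k$ random images retains the mean and covariance of the dataset, while moments of degree $j$ are damped by a factor of about $k^{-j/2}$. An attacker with $m$ samples should therefore see only the moments of degree up to about $\log m/\log k$. There are about $d^{\ell}$ moments of degree $\ell$, and one expects them to single out an image only when $d^{\ell}$ exceeds $n$. Equating the two degrees gives $m\approx n^{\log k/\log d}$.

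Two obstacles stand between this heuristic and a proof. First, the sum has a discrete distribution, which we must approximate in total variation to within $1/m$. This is far smaller than the weight $1/n$ of a single image. Second, the attacker learns the lowest moments to very high precision, and counting them is not enough, since a few precise numbers could encode one image in full.

## 2 Technical Preliminaries

**Miscellaneous Notation.** Logarithms are natural, and $L=\log n$. For $S\subseteq[n]$, let $x_S=\sum_{i\in S}x_i$. For a vector $x$, $|x|$ is its entrywise absolute value and $\|x\|$ is its Euclidean norm. The letter $g$ denotes a standard Gaussian of the appropriate dimension. We write $h_j$ for the orthonormal Hermite polynomials and $h_\alpha(x)=\prod_sh_{\alpha_s}(x_s)$. Let $\mathsf U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,g)$.

We use the following standard facts (see [O'D14] for Hermite analysis).

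**Fact 2.1.**

(a) $\mathsf U_\rho h_j=\rho^jh_j$. For $0\le\rho\le1/\sqrt3$, we have $\|\mathsf U_\rho f\|_4\le\|\mathsf U_{\sqrt3\rho}f\|_2$ under the Gaussian measure.

(b) (Mehler) For $0\le\beta<1$, $\ \sum_\alpha\beta^{|\alpha|}h_\alpha(x)^2=(1-\beta^2)^{-d/2}\exp\big(\beta\|x\|^2/(1+\beta)\big)$.

(c) A 1-Lipschitz function of $g$ has variance at most 1, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For $0\le\lambda\le1/8$, $\ \mathbb Ee^{\lambda\|a+g\|^2}\le e^{2\lambda\|a\|^2+4\lambda d}$.

(d) Independent uniform $k$-subsets $S,S'$ of $[n]$ satisfy $\mathbb P[|S\cap S'|\ge j]\le(k^2/n)^j$.

### 2.1 The Generative Model

**Definition 2.2** (Private images). A *dataset* is a list $a_1,\dots,a_n\in\mathbb R^d$ with $\|a_i\|\le\sqrt d$. The *private images* at noise level $\sigma$ are $x_i=a_i+\sigma g_i$, where the $g_i$ are independent and drawn once. Write $\mathbf X=(x_1,\dots,x_n)$. The images are *Gaussian* if all $a_i=0$ and $\sigma=1$.

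**Definition 2.3** (Synthetic images). A *$B$-bit encoder* is a randomized map $K$ from $\mathbb R^d$ to a set $\mathcal Y$ of size at most $2^B$. A *synthetic image* is $y=K(x_S)$, where $S$ is a uniform $k$-subset of $[n]$. Its law given $\mathbf X$ is denoted by $P_{\mathbf X}$. The attacker knows $K$ and receives $\mathbf Y=(y_1,\dots,y_m)\sim P_{\mathbf X}^{\otimes m}$.

InstaHide with $b$ bits per pixel is a $bd$-bit encoder. It rescales $x_S$, adds a random combination of images from an arbitrary public dataset, flips signs and rounds. Labels are covered by treating them as extra coordinates, which are perturbed along with the pixels.

### 2.2 Three Notions of Security

**Definition 2.4** (Differential privacy [DMNS06]). The scheme is *$(\varepsilon,\delta)$-differentially private* if, for all datasets $a,a'$ that differ in one entry and all events $E$,
$$\mathbb P_a[\mathbf Y\in E]\le e^{\varepsilon}\,\mathbb P_{a'}[\mathbf Y\in E]+\delta .$$

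For Gaussian images we also consider two tasks for the attacker. The first is the approximate version of the recovery problem of [CLSZ21].

> **Problem 1** (Private image recovery). Given $\mathbf Y$, output $\hat x$ for which the *error* $\min_i\|\hat x-|x_i|\|^2/d$ is small.

For a given $i$, the best blind guess has expected error $1-2/\pi\approx0.363$.

> **Problem 2** (Membership inference). Let $x_0$ be a fresh Gaussian image. Distinguish $(x_1,\mathbf Y)$ from $(x_0,\mathbf Y)$.

The *advantage* in Problem 2 is the total variation distance between these two pairs.

## 3 Proof Overview

Let $T(\mathbf X)$ be the list of all empirical moments of the private images of degree at most $\ell$, where $\ell$ is chosen so that the length of the list is a small power of $n$. The security proof has two components.

1. Up to a tiny error, $P_{\mathbf X}$ is a function of $T(\mathbf X)$.
2. The exact value of $T(\mathbf X)$ is differentially private.

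The number of samples multiplies only the error in the first component. This is why $\varepsilon$ does not depend on $m$.

**Reducing Synthetic Images to Moments.** Suppose for simplicity that the $k$ images are drawn with replacement. Their sum has law $\mu^{*k}$, where $\mu$ is the empirical distribution of the images. Write $\mu=\bar\mu+e$, where $\bar\mu$ is a mixture of Gaussians and $e$ is the fluctuation, and expand the convolution power. The terms with $j$ factors of $e$ carry a weight of $n^{-\Omega(j)}$. For large $j$, this outweighs the number of possible outputs of the encoder. For small $j$, the remaining factors convolve the term with a Gaussian of variance $k/2$, which erases everything except its low-degree moments.

**Hiding an Image in the Moments.** When $x_1$ is replaced by another image, we restore the value of $T$ exactly by moving each of the other images a distance of roughly $1/n$. We construct this motion as a flow, and show that it changes the Gaussian measure by a factor of at most $e^{\varepsilon}$.

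**The Sharp Threshold and the Attack.** For Gaussian images, we can expand $P_{\mathbf X}$ in a product basis and compute the weight at each level. The levels below $\ell$ have too few coefficients to say anything about a typical image. The weight at level $\ell$ gives the threshold of Theorem 1.3. For recovery, a higher level yields a noisy tensor with one nearly orthogonal component for each image, which we decompose.

### 3.1 Other Work

**Private variants of MixUp.** Lee et al. [LKL+19], Borgnia et al. [BGC+21] and Li, Cao and Yao [LCY24] add fresh noise to every synthetic image and bound the privacy loss by composition. Their guarantees have explicit constants, but the required noise grows with $m$. In Theorem 1.1 the noise is added once and can be invisibly small. Pierquin et al. [PBTB25] study a different amplification effect, for samples from a privately trained linear model.

**Impossibility results.** Carlini et al. [CDG+21] show that every useful dataset encoding admits a distinguishing attack with advantage $\Omega(1/n)$. This is consistent with $\varepsilon=n^{-1/3}$.

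**Sources of our techniques.** The idea that the randomness of other records can mask one record in an exact aggregate comes from noiseless privacy [BBG+11]. Our flow is a finite-dimensional form of Bismut's perturbation method in Malliavin calculus [Bis81]. Comparing Gaussian convolutions through their moments is standard; see [WY20]. Our membership test is a higher-degree version of the correlation attacks in [DSS+15]. The tensor decomposition adapts the spectral truncation and random contraction steps of [MSS16, SS17].

## 4 Differential Privacy for an Arbitrary Dataset

In this section we prove our main result.

**Theorem 4.1** (Main). *There is an absolute constant $C$ for which the following holds. Let $0<\sigma\le1$ and $t\ge1$, and let*
$$\Lambda\ge\max\Big\{2,\ \frac{d}{\sigma^2\log n},\ \frac{B}{\log n}\Big\}.$$
*If $\Lambda^{Ct}\le k\le n^{1/10}$ and $m\le n^t$, then for every $B$-bit encoder the scheme is $(\varepsilon,\delta)$-differentially private, with $\varepsilon=n^{-1/3}$ and $\delta=n^{-t}+n^{-\Lambda}$.*

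**Remark 4.2.** Theorem 1.1 is the case $\Lambda=d/\sigma^2$. Some perturbation is necessary for worst-case data. With $\sigma=0$, already $O(n/k)$ synthetic images can distinguish the all-zero dataset from a neighboring one.

**Corollary 4.3** (Gaussian images). *Let the images be Gaussian, with $R=d/\log n\ge C$. Let $t\ge2$, $b\ge1$, $(bR)^{Ct}\le k\le n^{1/10}$ and $m\le n^t$. For every $bd$-bit encoder, every algorithm for Problem 1 has error greater than $0.3$ with probability at least $1-4/n$.*

We first fix conventions. Dividing all images by $\sigma$, we may assume
$$x_i=a_i+g_i,\qquad \|a_i\|^2\le\Lambda L,\qquad d\le\Lambda L,\qquad|\mathcal Y|\le n^{\Lambda}.$$
Let $r=5\sqrt{\Lambda L}$. By Fact 2.1(c),
$$\mathbb P[\|x_i\|>r]\le n^{-4.5\Lambda}\le n^{-\Lambda-7}.\tag{1}$$

We will choose a small absolute constant $\eta$, then a small $c_0$, then a large $C$. Put
$$\ell=\lfloor c_0L/\log\Lambda\rfloor,\qquad J=\lceil2\Lambda+8t+12\rceil,\qquad M=n^{\eta}.$$
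Since $n\ge\Lambda^{10Ct}$, a large $C$ makes $n$ large and gives $\ell\ge c_0L/(2\log\Lambda)$. Hence $k^\ell\ge n^{Cc_0t/2}$. Also $J\le\Lambda^{O(t)}$. So we may assume
$$k^{\ell}\ge n^{8t+14},\qquad\sqrt k\ge500\Lambda J^2,\qquad\max\{d,\ell,r,\Lambda L\}\le M.\tag{2}$$

Define
$$\phi(x)=(h_\alpha(x))_{1\le|\alpha|\le\ell}\in\mathbb R^D,\qquad T(\mathbf X)=\sum_{i=1}^n\phi(x_i).$$
Note that $T(\mathbf X)$ determines $\sum_ip(x_i)$ for every polynomial $p$ of degree at most $\ell$.

In Sections 4.1 and 4.2, the vectors $a_2,\dots,a_n$ are fixed, and **$x_1$ is a fixed vector with $\|x_1\|\le r$**. All expectations are over $x_2,\dots,x_n$.

### 4.1 Reducing Synthetic Images to Moments

Let $\mu=\frac1n\sum_i\delta_{x_i}$. For a signed measure $\nu$, let $\nu^{(\theta)}$ be its image under $x\mapsto\theta x$, and let $K\nu\in\mathbb R^{\mathcal Y}$ be its image under the encoder. We first pass to sampling with replacement.

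**Lemma 4.4.** *For a permutation $\pi$ of $[k]$ with cycle lengths $\theta_1,\dots,\theta_q$, let $\mu_\pi=\mu^{(\theta_1)}*\cdots*\mu^{(\theta_q)}$. Given $\mathbf X$, the law of $x_S$ is $\sum_\pi\omega_\pi\mu_\pi$, for real coefficients $\omega_\pi$ that do not depend on $\mathbf X$. Moreover $\sum_\pi|\omega_\pi|\le4$, and the permutations with $q<k-J$ contribute at most $n^{-J/4}$ to this sum.*

*Proof.* Fix a tuple in $[n]^k$ and add up $\mathrm{sgn}(\pi)$ over the permutations of positions that preserve it. The result is 1 if the entries are distinct, and 0 otherwise. The tuples preserved by $\pi$ are the $n^q$ tuples that are constant on its cycles. This proves the identity with
$$\omega_\pi=\frac{\mathrm{sgn}(\pi)\,n^q}{n(n-1)\cdots(n-k+1)}.$$
The denominator is at least $n^k/2$. A permutation with $k-j$ cycles is a product of $j$ transpositions, so there are at most $k^{2j}$ of them. Their total weight is at most $2(k^2/n)^j$, and both bounds follow by summing over $j$. ∎

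Since $x_1$ is fixed, $a_1$ plays no role, and in this subsection we set $a_1=0$. Define
$$\bar\mu=\frac1n\sum_i\mathcal N(a_i,\mathsf{Id}),\qquad e_i=\delta_{x_i}-\mathcal N(a_i,\mathsf{Id}),\qquad e=\frac1n\sum_ie_i=\mu-\bar\mu .$$
Fix $\pi$. For $U\subseteq[q]$, let $e_U$ be the convolution of $e^{(\theta_s)}$ over $s\in U$, and let $\bar\mu_U$ be the convolution of $\bar\mu^{(\theta_s)}$ over $s\notin U$. Then
$$\mu_\pi=\sum_{U\subseteq[q]}e_U*\bar\mu_U.\tag{3}$$

Call a random pair $(u,u')$ *admissible* if $u=\sum_{s\in U}\theta_s\xi_s$ and $u'=\sum_{s\in U}\theta_s\xi'_s$, where each $\xi_s$ and $\xi_s'$ either equals $x_1$ or has one of the laws $\mathcal N(a_i,\mathsf{Id})$. Their joint law is arbitrary.

**Lemma 4.5** (Fluctuations are small). *Suppose $\mathbb E|F(u,u')|\le F_0$ for all admissible pairs. Then*
$$\mathbb E\iint F(u,u')\,de_U(u)\,de_U(u')\le(16k^2/n)^{|U|}F_0 .$$

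*Proof.* Let $j=|U|$. Expanding each of the $2j$ copies of $e$ writes the left side as an average over index tuples in $[n]^{2j}$. For $i\ge2$, the measures $e_i$ are independent and have mean zero. So a tuple contributes nothing if some $i\ge2$ occurs in it exactly once.

Every other tuple uses at most $j$ indices besides 1, so there are at most $n^j(j+1)^{2j}\le(4k^2n)^j$ of them. For such a tuple, split every $e_i$ into its two parts. This gives $4^j$ terms, each of the form $\pm\mathbb EF(u,u')$ for an admissible pair. The average is therefore at most $n^{-2j}(4k^2n)^j4^jF_0$. ∎

**Lemma 4.6** (Moments suffice). *There is a map $G$ from $\mathbb R^D$ to probability distributions on $\mathcal Y$, not depending on $x_1$, such that*
$$\mathbb E\|P_{\mathbf X}-G(T(\mathbf X))\|_1\le n^{-2t-2}.$$

*Proof.* Fix $\pi$ with $q\ge k-J$. We approximate the terms of (3) one at a time. Since $k\le n^{1/10}$,
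$$\sum_{|U|=j}(16k^2/n)^{j/2}\le(4k^2/\sqrt n)^j\le n^{-j/4}.\tag{4}$$
The term $U=\emptyset$ does not depend on $\mathbf X$, and we keep it.

*Terms with $|U|>J$.* We discard these. Apply Lemma 4.5 to
$$F(u,u')=\langle K(\delta_u*\bar\mu_U),K(\delta_{u'}*\bar\mu_U)\rangle\in[0,1].$$
This gives $\mathbb E\|K(e_U*\bar\mu_U)\|_2^2\le(16k^2/n)^{|U|}$. By Cauchy–Schwarz and (4), the discarded terms have total expected $\ell_1$ norm at most $|\mathcal Y|^{1/2}n^{-J/4}\le n^{-2t-3}$.

*Terms with $1\le|U|\le J$.* Let $\gamma=\mathcal N(0,\frac k2\mathsf{Id})$. The measure $\bar\mu_U$ has at least $k-2J\ge k/2$ factors, each with a Gaussian component of variance at least 1. So $\bar\mu_U=\gamma*\nu_U$ for a probability measure $\nu_U$ that does not depend on $\mathbf X$.

Write $\tilde u=u\sqrt{2/k}$. By the generating function of the Hermite polynomials, the density of $e_U*\gamma$ with respect to $\gamma$ is
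$$z\mapsto\sum_\alpha m_\alpha h_\alpha(\tilde z),\qquad m_\alpha=\frac1{\sqrt{\alpha!}}\int\tilde u^{\alpha}\,de_U(u).$$
Let $A_U$ be the signed measure obtained by keeping the terms with $|\alpha|\le\ell$. These $m_\alpha$ are polynomials in the moments of $e$ of degree at most $\ell$, so $A_U$ is a function of $T(\mathbf X)$. We replace $e_U*\bar\mu_U$ by $A_U*\nu_U$.

Convolving with $\nu_U$ and applying $K$ do not increase the total variation norm. That norm is at most the $L^2(\gamma)$ norm of the density. Hence the squared $\ell_1$ error of the replacement is at most
$$\sum_{|\alpha|>\ell}m_\alpha^2=\iint F\,de_U\,de_U,\qquad F(u,u')=\sum_{j>\ell}\frac{\langle\tilde u,\tilde u'\rangle^j}{j!}.$$
We have $|F(u,u')|\le k^{-\ell/2}\exp(\sqrt k\,|\langle\tilde u,\tilde u'\rangle|)$. Also $\sum_{s\in U}\theta_s\le|U|+(k-q)\le2J$. Put $\lambda=8J^2/\sqrt k$. For an admissible pair, Cauchy–Schwarz and Jensen's inequality give
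$$\mathbb E\exp(\sqrt k\,|\langle\tilde u,\tilde u'\rangle|)\le\max_\xi\mathbb Ee^{\lambda\|\xi\|^2}\le e^{2\lambda r^2+4\lambda d}\le e^{54\lambda\Lambda L}\le n.$$
Here $\xi$ ranges over the $\xi_s$ and $\xi'_s$, and we used Fact 2.1(c) and (2). So Lemma 4.5 applies with $F_0=nk^{-\ell/2}$. By (4) and (2), the total expected error from these terms is at most $\sqrt{F_0}\le n^{-2t-3}$.

*Summing over permutations.* Combine these approximations with the weights of Lemma 4.4, and drop the permutations with $q<k-J$. This gives a vector in $\mathbb R^{\mathcal Y}$ that is a function of $T(\mathbf X)$, at expected $\ell_1$ distance at most $9n^{-2t-3}$ from $P_{\mathbf X}$. Let $G$ return a probability vector nearest to it in $\ell_1$. This at most doubles the error. ∎

### 4.2 Hiding an Image in the Moments

We need bounds on polynomials of degree $\ell$ that lose only a small power of $n$. Let
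$$\beta=\frac{\eta}{1000\Lambda},\qquad H(x)=\beta^{-\ell}\exp\big(\beta(d+\|x\|^2)\big).$$

**Lemma 4.7.** *If $c_0$ is small enough, then for all $\|a\|\le r$:*

1. *$\sum_{|\alpha|\le\ell}h_\alpha(x)^2\le H(x)$ for all $x$.*
2. *$H(x)\le M$ for $\|x\|\le2r$, and $\mathbb EH(a+g)^2\le M^2$. In particular, $D\le M$.*
3. *$\mathbb E\sum_{s=1}^d\partial_s\phi(a+g)\,\partial_s\phi(a+g)^\top\succeq\mathsf{Id}/M$.*

*Proof.* Part 1 follows from Fact 2.1(b), because $(1-\beta^2)^{-d/2}\le e^{\beta d}$.

Since $\Lambda\ge2$, a small $c_0$ gives $\beta^{-\ell}\le n^{\eta/2}$. For $\|x\|\le2r$ we have $\beta(d+\|x\|^2)\le101\beta\Lambda L\le\eta L/2$. Fact 2.1(c) gives $\mathbb EH(a+g)^2\le\beta^{-2\ell}e^{110\beta\Lambda L}\le M^2$. Finally $D\le\mathbb EH(g)$ by Part 1. This proves Part 2.

For Part 3, let $p$ have degree at most $\ell$. Expanding $p(a+\cdot)$ in the Hermite basis and using Cauchy–Schwarz gives $p(x)^2\le H(x-a)\,\mathbb Ep(a+g)^2$. Averaging over a standard Gaussian $x$ gives $\mathbb Ep(g)^2\le M\,\mathbb Ep(a+g)^2$. For $v\in\mathbb R^D$, apply this to each $p=\partial_s\langle v,\phi\rangle$. Since $\partial_sh_\alpha=\sqrt{\alpha_s}\,h_{\alpha-\mathbf e_s}$,
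$$\sum_s\mathbb E\big(\partial_s\langle v,\phi\rangle(g)\big)^2=\sum_\alpha|\alpha|v_\alpha^2\ge\|v\|^2,$$
and Part 3 follows. ∎

The same formula for $\partial_sh_\alpha$ shows that all partial derivatives of order at most three of the entries of $\phi$ are bounded by $\ell^{3/2}H^{1/2}$. Below, $M^{O(1)}$ denotes a power of $M$ with an absolute exponent, which does not depend on $\eta$.

**Lemma 4.8** (Exact moments are private). *Let $T_x=\phi(x)+\sum_{i\ge2}\phi(x_i)$. For all $x,x'$ of norm at most $r$ and all Borel sets $E$,*
$$\mathbb P[T_x\in E]\le e^{\varepsilon}\,\mathbb P[T_{x'}\in E]+n^{-\Lambda-2}.$$

*Proof.* Write $Z=(x_2,\dots,x_n)$, and let $\varrho$ be its Gaussian density. Define
$$\Gamma(Z)=\sum_{i\ge2}\sum_s\partial_s\phi(x_i)\,\partial_s\phi(x_i)^\top,\qquad W(Z)=\sum_{i\ge2}\sum_s\Big(\partial_s^2\phi(x_i)-(x_i-a_i)_s\,\partial_s\phi(x_i)\Big).$$
By Lemma 4.7, $\mathbb E\Gamma\succeq\frac{n-1}M\mathsf{Id}$. By Gaussian integration by parts, $\mathbb EW=0$.

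*A good set.* Let $\mathcal G$ be the set of $Z$ for which
$$\|x_i\|\le r\ \text{ for all }i\ge2,\qquad\Gamma\succeq\frac n{2M}\mathsf{Id},\qquad\|W\|\le Mn^{0.6}.$$
Each entry of $\Gamma$ or $W$ is a sum of $n-1$ independent terms. Each term has $L^2$ norm at most $M^{O(1)}$, and is bounded by $M^{O(1)}$ when $\|x_i\|\le r$. Replace the term by zero when $\|x_i\|>r$. By (1) and Cauchy–Schwarz, this changes the mean of the sum by at most 1.

By Hoeffding's inequality, the modified sum is within $n^{0.6}/2$ of its mean, except with probability $2\exp(-n^{0.2}/M^{O(1)})$. For small $\eta$ this is at most $n^{-\Lambda-4}$, because $\Lambda L\le M$. A union bound over the entries, together with (1), gives $\mathbb P[Z\notin\mathcal G]\le n^{-\Lambda-2}$.

*The flow.* Let $\Omega\supset\mathcal G$ be the open set on which all $\|x_i\|<2r$ and $\Gamma\succ\frac n{4M}\mathsf{Id}$. On $\Omega$, define a smooth vector field $V$ by
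$$\zeta(Z)=\Gamma(Z)^{-1}\big(\phi(x)-\phi(x')\big),\qquad V_{i,s}(Z)=\langle\partial_s\phi(x_i),\zeta(Z)\rangle .$$
Along the flow $\Phi_\tau$ of $V$, the derivative of $\sum_{i\ge2}\phi(x_i)$ is $\Gamma\zeta=\phi(x)-\phi(x')$.

On $\Omega$ we have $\|\zeta\|\le M^{O(1)}/n$, so each image moves with speed at most $M^{O(1)}/n$. Consider a trajectory that starts in $\mathcal G$, for as long as it stays in $\Omega$ and $\tau\le1$. Each image moves by at most $M^{O(1)}/n$, so $\Gamma$ and $W$ change by at most $M^{O(1)}$. The trajectory therefore stays in a compact subset of $\Omega$, and it exists until $\tau=1$. Hence
$$T_{x'}(\Phi_1Z)=T_x(Z)\qquad\text{for all }Z\in\mathcal G.\tag{5}$$

*The change of measure.* By Liouville's formula, the derivative in $\tau$ of $\log\big(\varrho(\Phi_\tau Z)\det\nabla\Phi_\tau(Z)\big)$ is the value at $\Phi_\tau Z$ of
$$\mathrm{div}\,V+\langle V,\nabla\log\varrho\rangle=\langle W,\zeta\rangle+\sum_{i\ge2}\sum_s\langle\partial_s\phi(x_i),\partial_{i,s}\zeta\rangle .$$
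The first term has size at most $M^{O(1)}n^{-0.4}$. For the second, we have $\partial_{i,s}\zeta=-\Gamma^{-1}(\partial_{i,s}\Gamma)\zeta$. Only the summands of $\Gamma$ with index $i$ depend on $x_i$, so $\|\partial_{i,s}\zeta\|\le M^{O(1)}/n^2$. The second term is therefore at most $M^{O(1)}/n$ in size. For small $\eta$, the total is at most $n^{-1/3}=\varepsilon$.

The map $\Phi_1$ is a diffeomorphism onto its image. So every Borel set $\mathcal A\subseteq\mathcal G$ satisfies $\mathbb P[Z\in\mathcal A]\le e^{\varepsilon}\,\mathbb P[Z\in\Phi_1\mathcal A]$. Take $\mathcal A=\mathcal G\cap\{T_x\in E\}$ and apply (5). ∎

### 4.3 Putting Everything Together

*Proof of Theorem 4.1.* By symmetry, we may assume that the two datasets differ in the first entry. Let $\mathbb P_x$ denote the law of $\mathbf Y$ when $x_1=x$. For $\|x\|\le r$, Lemma 4.6 shows that $\mathbb P_x$ is within total variation distance $mn^{-2t-2}\le n^{-t-2}$ of the following experiment: draw $T_x$, then draw $m$ independent samples from $G(T_x)$.

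The second stage does not depend on $x$, and the inequality of Lemma 4.8 is preserved by randomized post-processing. So for $\|x\|,\|x'\|\le r$,
$$\mathbb P_x[E]\le e^{\varepsilon}\,\mathbb P_{x'}[E]+3n^{-t-2}+n^{-\Lambda-2}.$$
Now draw $x'\sim\mathcal N(a_1',\mathsf{Id})$. By (1), $\inf_{\|x'\|\le r}\mathbb P_{x'}[E]\le\mathbb P_{a'}[E]+n^{-\Lambda-7}$. Therefore
$$\mathbb P_x[E]\le e^{\varepsilon}\,\mathbb P_{a'}[E]+\delta/2\qquad\text{for all }\|x\|\le r\text{ and all }E.\tag{6}$$
Averaging over $x\sim\mathcal N(a_1,\mathsf{Id})$ and using (1) again completes the proof. ∎

*Proof of Corollary 4.3.* Take $\Lambda=bR$, and fix the coins of the algorithm. For a fixed $v$, the function $x\mapsto\|v-|x|\|$ is 1-Lipschitz, and its Gaussian second moment is at least $(1-2/\pi)d$. By Fact 2.1(c), its square is at most $0.3d$ with probability at most $e^{-\Omega(d)}\le n^{-2}$.

Apply (6) with $a'=0$ to the event $E_x=\{\|\hat x(\mathbf Y)-|x|\|^2\le0.3d\}$, and average over a standard Gaussian $x$. On the right side, $x$ is independent of $\mathbf Y$. So
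$$\mathbb P\big[\|\hat x-|x_1|\|^2\le0.3d\big]\le e^{\varepsilon}n^{-2}+\delta\le4n^{-2}.$$
A union bound over the $n$ images finishes the proof. ∎

## 5 The Exact Effect of the Sign Flips

In this section the images are Gaussian. The encoder applies a fixed *quantizer* $\mathsf q:\mathbb R\to[Q]$ to each pixel of $z_S=x_S/\sqrt k$. We assume that $Q\ge2$ and that each value has positive Gaussian probability.

The *rank* of $\mathsf q$ is the least $s\ge1$ such that some function of $\mathsf q(g)$ is correlated with $h_s(g)$. Rounding $z$ into intervals, as in MixUp, has rank 1. Random signs carry no information, so InstaHide amounts to rounding $|z|$ into intervals, which has rank 2.

**Theorem 5.1.** *Fix a quantizer of rank $s$ and an integer $\ell$. Let $n\to\infty$ with $d^{\ell-1}\log n=o(n)$, $n=o(d^{\ell})$ and $d\le k\le n^{1/10}$. Put*
$$m_*=n^2k^{s\ell-2}/d^{\ell}.$$
*If $m/m_*\to0$, the advantage in Problem 2 tends to 0. If $m/m_*\to\infty$, a test that runs in time $O(md)$ has advantage tending to 1.*

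Implied constants in this section depend on $\mathsf q$ and $\ell$.

### 5.1 Bounding the Information About One Image

Let $f_0=1,f_1,\dots,f_{Q-1}$ be an orthonormal basis for the functions of $\mathsf q(g)$. For $A\in\{0,\dots,Q-1\}^d$, let $f_A(y)=\prod_jf_{A_j}(y_j)$, and let $|A|$ be the number of nonzero entries of $A$. Norms and densities below refer to the law of a quantized standard Gaussian vector. The density of $P_{\mathbf X}$ is
$$p_{\mathbf X}=\sum_AU_Af_A,\qquad U_A=\mathbb E_S\,f_A(\mathsf q(z_S)).$$

Given $S$ and $S'$, corresponding pixels of $z_S$ and $z_{S'}$ have correlation $\rho=|S\cap S'|/k$. By Fact 2.1(a), $\mathbb EU_A^2\le\mathbb E\rho^{s|A|}$. For fixed $u\ge1$, Fact 2.1(d) and $d\le k$ then give
$$\sum_{|A|\ge u}\mathbb EU_A^2\le\mathbb E\big[(Qd\rho^s)^ue^{Qd\rho}\big]\le\Big(\frac{Qd}{k^s}\Big)^u\sum_{j\ge1}\Big(\frac{k^2}n\Big)^jj^{su}e^{Qj}=O\Big(\frac{k^2}n\Big(\frac d{k^s}\Big)^u\Big).\tag{7}$$
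For $u=\ell$, the right side is $O(\tau)$, where $\tau=n/m_*$. Note that $n^{-O(1)}\le\tau\le1$. The case $u=1$ shows that the event $\mathcal E=\{\|p_{\mathbf X}-1\|_2^2\le n^{-1/2}\}$ has probability $1-o(1)$.

*Proof of the first part of Theorem 5.1.* On $\mathcal E$, round each $U_A$ with $1\le|A|<\ell$ toward zero to a multiple $\hat U_A$ of $\tau/n$. Let $\hat T$ be the list of these numbers, and let $\mathbf Y'=\mathbf Y$. Off $\mathcal E$, set $\hat T=\mathbf Y'=\bot$. The entropy of $\hat T$ is $O(d^{\ell-1}\log n)=o(n)$.

On $\mathcal E$, put $\hat p=1+\sum_{1\le|A|<\ell}\hat U_Af_A$ and $p^+=\max\{\hat p,1/2\}$. By (7), $\mathbb E[1_{\mathcal E}\|p_{\mathbf X}-\hat p\|_2^2]=O(\tau)$.

Hypercontractivity on a fixed finite product space [O'D14, Chapter 10] states that functions of bounded degree satisfy $\|f\|_{2u}=O_u(\|f\|_2)$. Pointwise, $(p^+-\hat p)^2\le(2(\hat p-1))^{2u}$. Hence $\|p^+-\hat p\|_2^2=O_u(n^{-u/2})$, which is $O(\tau)$ for a large constant $u$.

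Let $G$ be the distribution with density $p^+/\|p^+\|_1$. It is a function of $\hat T$. Using $\log v\le v-1$ twice,
$$\mathrm{KL}(P_{\mathbf X}\|G)\le\int\frac{p_{\mathbf X}(p_{\mathbf X}-p^+)}{p^+}+\|p^+\|_1-1=\int\frac{(p_{\mathbf X}-p^+)^2}{p^+}\le2\|p_{\mathbf X}-p^+\|_2^2 .$$
It follows that the mutual information satisfies
$$I(\mathbf X;\mathbf Y')\le\mathrm H(\hat T)+I(\mathbf X;\mathbf Y'\mid\hat T)\le o(n)+m\,\mathbb E[1_{\mathcal E}\mathrm{KL}(P_{\mathbf X}\|G)]\le o(n)+O(m\tau)=o(n).$$
The images are independent and play symmetric roles, so $I(x_1;\mathbf Y')\le I(\mathbf X;\mathbf Y')/n=o(1)$. Pinsker's inequality and $\mathbb P[\mathbf Y'\ne\mathbf Y]=o(1)$ finish the proof. ∎

### 5.2 A Matching Test

*Proof of the second part of Theorem 5.1.* Choose a function $f$ of $\mathsf q(g)$ with mean zero, variance one and $\hat f_s=\mathbb E[fh_s]>0$. We also regard $f$ as a function on $\mathbb R$. Given the candidate image $x$, compute
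$$V=\frac1m\sum_{y\in\mathbf Y}\ \sum_{A\subseteq[d],\,|A|=\ell}\ \prod_{j\in A}f(y_j)h_s(x_j).$$
The inner sum is an elementary symmetric polynomial, so this takes time $O(md)$.

Let $N=\binom d\ell$ and $\theta=\hat f_sk^{-s/2}$. If $x=x_0$, then $\mathbb EV=0$. If $x=x_1$, then $\mathbb EV=\Delta$, where $\Delta=N\theta^{\ell}k/n$. Note that $\Delta^2=\Theta(N/m_*)$. By Chebyshev's inequality, it suffices to show that $\mathrm{Var}\,V=o(\Delta^2)$ in both cases. We expand $\mathbb EV^2$ over pairs of samples, with selected sets $S,S'$, and over pairs $A,A'$.

A pixel $j\in A\cap A'$ contributes the factor
$$\chi=\mathbb E\big[f((z_S)_j)\,f((z_{S'})_j)\,h_s(x_j)^2\big].$$
Let $\kappa=|S\cap S'|$. If $\kappa=0$, one of the first two factors is centered and independent of the rest, so $\chi=0$. In general, condition on $x$ and on the images in $S\cap S'$. The first two factors become independent. By Fact 2.1(a) and the boundedness of $f$, their conditional means have $L^4$ norm $O(((\kappa+1)/k)^{s/2})$. Hölder's inequality gives
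$$|\chi|=O\big(((\kappa+1)/k)^s\big).$$

*Pairs with $A=A'$.* A sample paired with itself contributes $O(N/m)$ in total. By Fact 2.1(d), distinct samples contribute $O(Nk^{2-s\ell}/n)=O(\Delta^2n/N)$. Both quantities are $o(\Delta^2)$.

*Pairs with $|A\cap A'|=u<\ell$.* Such a term vanishes unless $x=x_1$ and $1\in S\cap S'$. In that case it equals $\chi^u\theta^{2(\ell-u)}$. There are $O(d^{2\ell-u})$ such pairs, and at most $N^2$ when $u=0$.

Since $d\le k$, a sample paired with itself again contributes $O(N/m)$ in total. For distinct samples, $1\in S\cap S'$ with probability $(k/n)^2$. Given this event, $\kappa-1$ obeys the bound of Fact 2.1(d), so $\mathbb E|\chi|^u=O(k^{-su})$. Thus $u=0$ contributes at most $\Delta^2$, and the values $u\ge1$ contribute $O(\Delta^2/d)$.

In both cases, $\mathbb EV^2\le(\mathbb EV)^2+o(\Delta^2)$. ∎

## 6 Recovering a Private Image in Every Dimension

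Finally, we show that the exponent in Corollary 4.3 is optimal up to a constant factor, even against efficient attackers who see one bit per pixel.

**Theorem 6.1.** *Let the images be Gaussian, with $d\le n$, $R=d/\log n\ge C$ and $C\le k\le n^{1/10}$. Suppose the encoder reveals, for each pixel of $z_S=x_S/\sqrt k$, whether its absolute value exceeds 1. For some $m=n^{O(1+\log k/\log R)}$, Algorithm 1 runs in time $\mathrm{poly}(m)$ and solves Problem 1 with error at most $0.01$, with probability at least $9/10$.*

We choose new parameters for this section. Let $\eta\le1/36$ be a small absolute constant, and take $C$ large in terms of $\eta$. "With high probability" means with probability tending to 1 as $C\to\infty$. Put
$$\ell=\Big\lceil\frac{L}{\eta\log R}\Big\rceil,\qquad w=\Big\lfloor\frac d{3\ell}\Big\rfloor,\qquad N=w^{\ell}.$$
Since $R\le n$, we have $\ell\le2L/(\eta\log R)$. Hence $R\le w\le R^2$ and $n^{1/\eta}\le N\le n^{4/\eta}$. Also, any constant depending only on $\eta$, raised to the power $\ell$, is at most $n^{0.01}$.

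Divide the pixels into $3\ell$ *groups* of size $w$. This leaves at most $\eta d$ pixels unused.

### 6.1 Forming a Tensor

Let $f(z)=\mathbb 1[|z|>1]-\mathbb P[|g|>1]$. Its Hermite expansion is $\sum_j\hat f_jh_j$ over even $j\ge2$, with $\hat f_2>0$. Define
$$\Psi(\rho)=\sum_j\hat f_j^2\rho^j,\qquad\psi=\frac{\mathsf U_{1/\sqrt k}f}{\sqrt{\Psi(1/k)}}.$$
Then $\hat f_2^2\rho^2\le\Psi(\rho)\le\rho^2$ for $\rho\in[0,1]$. By Fact 2.1(a), $\psi$ has mean 0 and variance 1, and it satisfies $\|\psi\|_4=O(1)$ and $\|\psi-h_2\|_2=O(1/k)$.

Write $[x]_G$ for the restriction of $x$ to a group $G$. Let $\mathbf a_i\in\mathbb R^N$ be the tensor product of the vectors $\psi([x_i]_G)/\sqrt w$ over the first $\ell$ groups. Define $\mathbf b_i$ and $\mathbf c_i$ in the same way from the second and third sets of $\ell$ groups. If $S_1,\dots,S_m$ are the selected sets, the attacker can compute
$$\mathbf T=\frac{2n}{k\,\Psi(1/k)^{3\ell/2}}\cdot\frac1m\sum_{u=1}^m\ \bigotimes_G\frac{f([z_{S_u}]_G)}{\sqrt w}\ \in\ \mathbb R^{N\times N\times N}.\tag{8}$$

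**Lemma 6.2.** *With high probability,*
$$\mathbf T=\sum_{i\in I}\omega_i\,\hat{\mathbf a}_i\otimes\hat{\mathbf b}_i\otimes\hat{\mathbf c}_i+\mathbf E,\qquad\|\mathbf E\|_F^2\le n^{0.4},\tag{9}$$
*for some $I\subseteq[n]$. Here all $\omega_i\ge0$, and at least $n^{0.95}$ of them are at least 1. The three families are orthonormal, and their members are within $1/n$ of the normalizations of $\mathbf a_i,\mathbf b_i,\mathbf c_i$.*

*Proof.* Fix one pixel from each group, and let $U=\mathbb E_S\prod_jf((z_S)_j)$, where the product is over these $3\ell$ pixels. Then
$$\mathbb EU=0,\qquad\mathbb EU^2=\mathbb E\,\Psi(|S\cap S'|/k)^{3\ell},\qquad\mathbb E[U\mid x_i]=\frac kn\Psi(1/k)^{3\ell/2}\prod_j\psi((x_i)_j).$$
The sum $\sum_i\mathbb E[U\mid x_i]$ is an orthogonal projection of $U$. Its second moment is $\frac{k^2}n\Psi(1/k)^{3\ell}$, which is at least the contribution of $|S\cap S'|=1$ to $\mathbb EU^2$. By Fact 2.1(d), the residual has second moment at most $\sum_{j\ge2}(k^2/n)^j\Psi(j/k)^{3\ell}$. Sampling adds variance at most $1/m$. Therefore
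$$\mathbb E\Big\|\frac{\mathbf T}2-\sum_i\mathbf a_i\otimes\mathbf b_i\otimes\mathbf c_i\Big\|_F^2\le n\sum_{j\ge2}\Big(\frac{k^2}n\Big)^{j-1}\Big(\frac{j^2}{\hat f_2^2}\Big)^{3\ell}+\frac{n^2(k/\hat f_2)^{6\ell}}m .$$
Take $m=n^3k^{6\ell}=n^{O(1+\log k/\log R)}$. Using $j^2\le4^{j-1}$, the right side is at most $n^{0.3}$. By Markov's inequality, the squared error is at most $n^{0.35}$ with high probability.

Next, $\mathbb E\|\mathbf a_i\|^2=1$, and $\mathbb E\langle\mathbf a_i,\mathbf a_{i'}\rangle^2=1/N\le n^{-36}$ for $i\ne i'$. So with high probability, in all three families, all norms are at most $n$ and all such inner products are at most $n^{-16}$ in absolute value.

Let $I$ consist of the indices whose three norms are all at least $n^{-3}$. The other indices contribute a tensor of norm $O(1)$. Within $I$, the normalized inner products are at most $n^{-10}$. Symmetric orthonormalization therefore moves each unit vector by $O(n^{-9})$, which changes the tensor by $o(1)$. This gives (9) with $\omega_i=2\|\mathbf a_i\|\|\mathbf b_i\|\|\mathbf c_i\|$.

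The variables $\omega_i^2/4$ are independent, with mean 1 and second moment $O(1)^{\ell}\le n^{0.01}$. By the Paley–Zygmund and Chernoff inequalities, at least $n^{0.95}$ indices have $\omega_i\ge1$ with high probability. All of these lie in $I$. ∎

### 6.2 Finding a Component

We use the following bound [Tro12, Theorem 1.5]. If $N\times N$ matrices $B_s$ satisfy $\|\sum_sB_sB_s^\top\|\le1$ and $\|\sum_sB_s^\top B_s\|\le1$, then
$$\mathbb P\Big[\big\|\sum_sg_sB_s\big\|\ge u\Big]\le2Ne^{-u^2/2}.\tag{10}$$

**Lemma 6.3.** *Given a tensor as in Lemma 6.2, one can find in time $\mathrm{poly}(n)$ unit vectors $\mathbf a,\mathbf b,\mathbf c$ such that, with high probability, $\mathbf a\otimes\mathbf b\otimes\mathbf c$ is within $O(\eta^{1/4})$ of $\pm\hat{\mathbf a}_i\otimes\hat{\mathbf b}_i\otimes\hat{\mathbf c}_i$ for some $i\in I$.*

*Proof.* The algorithm has three steps.

*Truncation.* Flatten $\mathbf T$ along its first mode and reduce all singular values above 1 to 1. Then do the same along the second mode, and call the result $\mathbf T'$. Both operations are Euclidean projections onto convex sets, so they do not increase distances. Hence
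$$\mathbf T'=\mathbf T_1+\mathbf E',\qquad\mathbf T_1=\sum_i\min\{\omega_i,1\}\,\hat{\mathbf a}_i\otimes\hat{\mathbf b}_i\otimes\hat{\mathbf c}_i,\qquad\|\mathbf E'\|_F^2\le n^{0.4}.$$
The second operation multiplies the second mode by a contraction. So both flattenings of $\mathbf T'$ have operator norm at most 1.

*Candidates.* Call $i$ *good* if $\omega_i\ge1$ and $\|\mathbf E'(\cdot,\cdot,\hat{\mathbf c}_i)\|_F\le\eta$. By Bessel's inequality, at least $n^{0.95}/2$ indices are good.

A *trial* draws a standard Gaussian $g\in\mathbb R^N$ and returns the top singular vectors $(\mathbf a,\mathbf b)$ of $\mathbf T'(\cdot,\cdot,g)$. For a good $i$, write $g=\xi\hat{\mathbf c}_i+g^{\perp}$, and put $u=\sqrt{2\log4N}$. By (10), $\|\mathbf T'(\cdot,\cdot,g^\perp)\|\le u$ with probability at least $1/2$. Independently, $\xi\ge u/\eta$ with probability $N^{-O(1/\eta^2)}$.

When both events hold, $\mathbf T'(\cdot,\cdot,g)/\xi$ is within $2\eta$ of $\hat{\mathbf a}_i\hat{\mathbf b}_i^\top$ in operator norm. By singular vector perturbation, there is an absolute constant $C_1$ such that $\mathbf a$ is then within $C_1\eta$ of $\pm\hat{\mathbf a}_i$ and
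$$\|\mathbf T'(\mathbf a,\mathbf b,\cdot)\|\ge1-C_1\eta.\tag{11}$$
Run $\mathrm{poly}(n)$ trials, and call the pairs that satisfy (11) *candidates*. With high probability, every good $i$ gives rise to a candidate in this way.

*Selection.* Some candidates may be artifacts of $\mathbf E'$. Scan the candidates, and keep $(\mathbf a,\mathbf b)$ if the projection of $\mathbf a$ onto the span of the previously kept first vectors has norm at most $2C_1\eta$. At the end, every good $\hat{\mathbf a}_i$ has a projection of norm at least $C_1\eta$ onto the span. Since the $\hat{\mathbf a}_i$ are orthonormal, at least $C_1^2\eta^2n^{0.95}/2\ge n^{0.9}$ pairs are kept. Output a uniformly random kept pair, with $\mathbf c$ the normalization of $\mathbf T'(\mathbf a,\mathbf b,\cdot)$.

To analyze the output, apply Gram–Schmidt to the kept vectors. This gives orthonormal vectors $\tilde{\mathbf a}$ with $\|\tilde{\mathbf a}-\mathbf a\|=O(\eta)$. By Bessel's inequality, the average of $\|\mathbf E'(\tilde{\mathbf a},\cdot,\cdot)\|_F^2$ over the kept pairs is at most $n^{-0.5}$. So with high probability the output satisfies $\mathbf T_1(\tilde{\mathbf a},\mathbf b,\mathbf c)\ge1-O(\eta)$, and hence
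$$\sum_i|\langle\tilde{\mathbf a},\hat{\mathbf a}_i\rangle\langle\mathbf b,\hat{\mathbf b}_i\rangle\langle\mathbf c,\hat{\mathbf c}_i\rangle|\ge1-O(\eta).$$
Since $\sum_i|\langle\mathbf b,\hat{\mathbf b}_i\rangle\langle\mathbf c,\hat{\mathbf c}_i\rangle|\le1$, some $i$ has $|\langle\tilde{\mathbf a},\hat{\mathbf a}_i\rangle|\ge1-O(\eta)$. The other indices then contribute $O(\sqrt\eta)$ in total. So the $i$-th term is at least $1-O(\sqrt\eta)$, which proves the lemma. ∎

### 6.3 From a Component to an Image

> **Algorithm 1:** RecoverImage$(\mathbf Y)$
>
> 1. Form the tensor $\mathbf T$ in (8).
> 2. Find $\mathbf a\otimes\mathbf b\otimes\mathbf c$ using Lemma 6.3, and view it as a tensor with one mode for each group.
> 3. For each group $G$, let $[v]_G$ be the top left singular vector of the flattening along $G$. Scale it to length $\sqrt w$, with the sign that brings it closer to $[-1,\infty)^w$.
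> 4. Return $\hat x$, where $\hat x_j=\sqrt{\max\{0,1+\sqrt2v_j\}}$ on the groups and $\hat x_j=0$ on unused pixels.

*Proof of Theorem 6.1.* Call a group $G$ *typical* for an image $x$ if

- $\|\psi([x]_G)-h_2([x]_G)\|^2\le\eta^2w$;
- $\big|\|h_2([x]_G)\|^2-w\big|\le\eta w$;
- at least $w/100$ of its pixels have $h_2(x_j)\ge2$.

Recall that $k\ge C$, and note that $\mathbb P[h_2(g)\ge2]>0.04$. By Chebyshev's inequality, a group is atypical with probability $O_\eta(1/w)$. The groups are independent, so more than an $\eta$ fraction of them are atypical with probability at most $O_\eta(1)^{\ell}w^{-3\eta\ell}\le n^{-2}$. With high probability, this happens for no private image.

Also with high probability, every set of at most $2\eta d$ pixels has squared norm $O(\sqrt\eta\,d)$ in every private image. This follows from Fact 2.1(c) and a union bound over $ne^{O(\eta\log(1/\eta))d}$ choices, since $R\ge C$.

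Let $i$ be the index from Lemma 6.3, and write $x=x_i$. By singular vector perturbation, each $[v]_G/\sqrt w$ is within $O(\eta^{1/4})$ of the normalization of $\pm\psi([x]_G)$. For a typical group, one of the two signs therefore puts $[v]_G$ within $O(\eta^{1/4})\sqrt w$ of $h_2([x]_G)\in[-1,\infty)^w$. By the third condition, the other sign leaves it at distance at least $(0.1-O(\eta^{1/4}))\sqrt w$ from that set. So Step 3 chooses the first sign.

Since $x_j^2=1+\sqrt2h_2(x_j)$,
$$(\hat x_j-|x_j|)^2\le|\hat x_j^2-x_j^2|\le\sqrt2\,|v_j-h_2(x_j)|.$$
By Cauchy–Schwarz, each typical group contributes $O(\eta^{1/4})w$ to $\|\hat x-|x|\|^2$. On every group, $\|[\hat x]_G\|^2=O(w)$. So the atypical groups and the unused pixels contribute $O(\sqrt\eta\,d)$ in total. The error is $O(\eta^{1/4})$, which is at most $0.01$ for small $\eta$. ∎

## A What Can Still Be Learned

An encoder that discards its input is trivially private, so we record some statistics that survive in the regime of Theorem 4.1. Use $O(\log n)$ bits per pixel. Rounding errors are then polynomially small, and we may take $\Lambda=O(d/\sigma^2)$.

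Without sign flips, $x_S$ has mean $k$ times the empirical mean of the images. Its covariance is $\kappa_2=k(n-k)/(n-1)$ times their empirical covariance. So the statistics needed for least-squares regression and principal component analysis are preserved.

With sign flips, let $p_i$ be one pixel of image $i$, and let $c_i$ be its label, whose sign is not flipped. Let $\bar p$ be the empirical mean of the pixel, and let $\tilde p_i,\tilde c_i$ be the centered values. The moment formulas for sampling without replacement give
$$\mathrm{Cov}(c_S,p_S^2)=\frac{\kappa_3}n\sum_i\tilde c_i\tilde p_i^2+\frac{2k\bar p\,\kappa_2}n\sum_i\tilde c_i\tilde p_i,\qquad\kappa_3=\frac{k(n-k)(n-2k)}{(n-1)(n-2)}.$$
For a centered dataset in $[-1,1]^d$, the mean $\bar p$ is of order $n^{-1/2}$. The correlation between the label and the energy of a pixel can then be estimated to within $\tau+O(k/\sqrt n)$ from $\mathrm{poly}(k)/\tau^2$ synthetic images. When $n$ is a large power of $d/\sigma$, this is far fewer than the $n^t$ images that may be released. We make no claim about training neural networks in this regime.
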